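# Winning a Race Against Many: A Sharp Minimax Theorem for Reinforcement Learning with Ordinal Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

When two agents run the same Markov decision process (MDP) and the better outcome wins, some policy wins at least half of the time, whatever the other agent does. We determine the corresponding guarantee for every number $k$ of agents. Let $c_0=0$ and $c_j=1+\sqrt{1+c_{j-1}^2}$. In every finite episodic MDP with ranked outcomes, some policy finishes first with probability at least $1/c_{k-1}$ against any $k-1$ rivals, even if they know this policy and coordinate their own. For every $k$, there is an MDP in which no policy guarantees more. The guarantee always exceeds 90% of the equal share $1/k$ and is asymptotic to it. It is attained by self-play with an explicit convex reward on ranks, so the policy can be computed in polynomial time and learned without a model. Two hardness results mark the limits of the approach.

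## 1 INTRODUCTION

It is often easier to rank the outcomes of a decision problem than to give them numerical rewards. *Probabilistic dominance* needs only a ranking: it prefers the policy that is more likely to produce the better outcome. This criterion is a Skew-Symmetric Bilinear (SSB) utility [Fishburn, 1984]. Although it is intransitive, the minimax theorem provides a policy that wins every duel with probability at least $1/2$ [Immorlica *et al.*, 2011, Gilbert *et al.*, 2015]. Gilbert *et al.* [2016] showed how to learn such a policy without a model. The same guarantee now underlies much of preference-based learning [Wang *et al.*, 2023, Munos *et al.*, 2024, Swamy *et al.*, 2024].

Gilbert *et al.* [2016, Example 3] motivate the criterion with a driver who trades speed against the risk of crashing, and who wants to beat other drivers facing the same MDP. Their solution covers a single rival. With $k$ drivers, an SSB-optimal policy can win with probability exponentially small in $k$. What can a driver guarantee in such a race, and how can she learn to do so?

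General multiplayer games give little reason for hope. Ge *et al.* [2024] show that an equal share cannot in general be secured unless the opponents all use one strategy and adapt slowly. In fact almost nothing can be guaranteed. Suppose the prize is shared by the largest group choosing the same action, out of many. Then two coordinated rivals can nearly shut out a third player.

We prove that races behave very differently. Define

$$c_0=0,\qquad c_j=1+\sqrt{1+c_{j-1}^2}. \tag{1}$$

**The largest winning probability that can be guaranteed in every $k$-driver race is exactly**

$$\frac1{c_{k-1}}=\frac1{k+\frac12\ln k+O(1)}.$$

This is $1/2$ for two drivers and $1/(1+\sqrt5)\approx0.309$ for three. Thus informed, coordinated rivals cost no more than about $\frac12\ln k$ extra entrants in a fair lottery. The policy is obtained by self-play, with a reward that depends only on $k$ and on the rank of an episode among the agent's own episodes.

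Earlier work on contests between random variables concerns duels or Nash equilibria [Bell and Cover, 1980, Myerson, 1993, Alpern and Howard, 2017]. An equilibrium can fall short of our guarantee. Cai and Zheng [2026] study multiplayer comparisons of language model responses, with tight rates against opponents who draw all their responses from one distribution. Our rivals may use different distributions, and in the worst case they do.

Rank rewards have been used for self-play [Schmidt *et al.*, 2019], and the benefits of convexity are known. It gives monotonicity in rank-based mean field games [Bayraktar and Zhang, 2016] and a convex equilibrium gap in symmetric Tullock contests [arXiv:2612.35232, 2026]. Charikar *et al.* [2025] combine a convex function of rank with a minimax argument to construct committees. We build on these ideas. Our contribution is the exact guarantee, together with the inequality, the reward and the extremal races that establish it.

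Section 2 defines races and constructs the hardest ones. Section 3 proves the guarantee, gives a learning algorithm and establishes the hardness results. Section 4 works out an example.

## 2 RACES IN MARKOV DECISION PROCESSES

Let $\mathcal M$ be a finite MDP with initial state $s_0$, transition function $\mathcal P$, final states $\mathcal F$ and episodes of bounded length. After adding time to the state and padding short episodes, we may assume that the states form layers $0,\dots,H$, the last being $\mathcal F$. There are $Z$ state-action pairs and at most $A$ actions per state.

A policy, possibly mixed or history-dependent, induces a *final state distribution* $\mathbf p$. These distributions form a polytope $\mathcal D$, and each is induced by a Markovian randomized policy. We often identify a policy with its distribution.

The final states are ranked, with ties allowed, into classes $1,\dots,d$ from worst to best. To break ties uniformly, we give an episode ending in class $i$ a *score* drawn uniformly from the *cell* $[(i-1)/d,\,i/d]$. The distribution function $F_{\mathbf p}$ of the score is continuous, affine on each cell, and linear in $\mathbf p$.

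In a *race*, $k\ge2$ drivers run independent copies of $\mathcal M$ without observing each other. The highest score wins. Throughout, $m=k-1$ is the number of rivals.

**Example 1.** *Our running example has final states $f_0\prec f_1\prec\dots\prec f_4$ and one decision.*

- *Safe (S) leads to $f_2$.*
- *Medium (M) leads to $f_3$ with probability $3/7$, and otherwise to $f_1$.*
- *Fast (F) leads to $f_4$ with probability $1/3$, and otherwise to the crash $f_0$.*

*S beats M with probability $4/7$ and F with probability $2/3$, so it is the SSB-optimal policy. Against $m$ fast rivals, it wins with probability $(2/3)^m$.*

### 2.1 COMPARING POLICIES BY THEIR GUARANTEE

The *guarantee* of a policy and the *value* of a race are

$$g_k(\mathbf p)=\min_{\mathbf q_1,\dots,\mathbf q_m\in\mathcal D}\int\prod_{j=1}^mF_{\mathbf q_j}\,dF_{\mathbf p},\qquad \operatorname{val}_k(\mathcal M)=\max_{\mathbf p\in\mathcal D}g_k(\mathbf p).$$

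By averaging, the guarantee also holds if the rivals choose their policies using shared randomness. They can all copy $\mathbf p$, so $\operatorname{val}_k(\mathcal M)\le1/k$. Our first theorem shows that they can do better by taking different levels of risk. We use (1) in the form

$$c_j^2-c_{j-1}^2=2c_j. \tag{2}$$

**Theorem 1.** *For every $k\ge2$, there is an MDP with one decision and $m$ actions such that $\operatorname{val}_k(\mathcal M)\le1/c_m$.*

*Proof.* Take final states $f_0\prec\dots\prec f_m$. Action $j\in\{1,\dots,m\}$ crashes into $f_0$ with probability $c_{j-1}/c_j$ and otherwise reaches $f_j$. Let rival $j$ use action $j$. Rival 1 never crashes, so a crash never wins.

Rescale the scores so that $f_0$ scores $0$ and $f_j$ scores uniformly on $[c_{j-1},c_j]$. Action $j$ has density $1/c_j$ on this interval. For $y\in[c_{i-1},c_i]$, the probability that all rivals score at most $y$ is

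$$\frac y{c_i}\prod_{j>i}\frac{c_{j-1}}{c_j}=\frac y{c_m}.$$

By (2), a driver who uses action $j$ wins with probability

$$\int_{c_{j-1}}^{c_j}\frac y{c_m}\,\frac{dy}{c_j}=\frac{c_j^2-c_{j-1}^2}{2c_jc_m}=\frac1{c_m}.$$

The same therefore holds for every mixture of actions. □

### 2.2 A GAME ON RANKS

To match this bound, we introduce an auxiliary game in which the agent faces only herself. A *rank reward* is a nondecreasing Lipschitz function $\psi$ on $[0,1]$. Let $R_{\mathbf p}(f)$ be the average of $\psi(F_{\mathbf p}(x))$ over the cell of $f$. Put $\bar\psi=\int_0^1\psi$, and define the payoff and the *loss*

$$U(\mathbf q,\mathbf p)=\sum_fq(f)R_{\mathbf p}(f)=\int\psi(F_{\mathbf p})\,dF_{\mathbf q},\qquad L(\mathbf p)=\max_{\mathbf q\in\mathcal D}U(\mathbf q,\mathbf p)-\bar\psi.$$

For $\psi(u)=2u$, this is the loss used by Gilbert *et al.* [2016] for probabilistic dominance.

**Lemma 1.** *We have $U(\mathbf p,\mathbf p)=\bar\psi$ for all $\mathbf p$, and $\min_{\mathcal D}L=0$. If $\psi$ is convex, then $U(\mathbf q,\cdot)$ and $L$ are convex.*

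*Proof.* If $X$ has the continuous distribution function $F_{\mathbf p}$, then $F_{\mathbf p}(X)$ is uniform. Hence $U(\mathbf p,\mathbf p)=\bar\psi$ and $L\ge0$. The payoff $U$ is continuous and is linear in $\mathbf q$. Kakutani's theorem gives a point $\mathbf p\in\arg\max_{\mathbf q}U(\mathbf q,\mathbf p)$, at which $L=0$. Convexity follows because $F_{\mathbf p}(x)$ is linear in $\mathbf p$. □

**Example 2** (continued)**.** *The obvious reward is $\psi(u)=u^m$, for which the zeros of $L$ are the symmetric Nash equilibria of the race. Let $k=3$. Against two copies of M, action S wins with probability $16/49$ and action F with probability $1/3$. So M is a symmetric equilibrium. Yet against the pair (S, F), it wins with probability only $\frac37\cdot\frac23=\frac27<1/c_2$.*

## 3 SOLVING THE GAME

If $L(\mathbf p)=0$, the expected rank reward of each rival is at most $\bar\psi$. We need to turn these $m$ separate constraints into a bound on the best rival.

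### 3.1 A MAXIMAL INEQUALITY

**Lemma 2.** *Let $v_0\le v_1\le\dots\le v_m$, and put*

$$\alpha_j=v_j-v_{j-1},\qquad \ell_j(y)=v_{j-1}+\alpha_jy,\qquad \Phi(y)=\min_{1\le j\le m}\ell_j(y).$$

*If $Y_1,\dots,Y_m$ are independent, bounded and nonnegative, with $\mathbb EY_j\le1$, then*

$$\mathbb E\,\Phi\big(\max_jY_j\big)\le v_m.$$

*Proof.* We first make the classical reduction to two-point laws (cf. [Hoeffding, 1955]). Fix all laws except that of $Y_j$. The objective is then $\mathbb E\vartheta(Y_j)$ for a continuous function $\vartheta$ on a compact interval. The point $(\mathbb EY_j,\mathbb E\vartheta(Y_j))$ lies in the convex hull of the graph of $\vartheta$. The highest point of the hull with the same abscissa is a boundary point, hence a convex combination of two points of the graph. So $Y_j$ can be replaced by a two-point variable with the same mean, without decreasing the objective. Do this for each $j$ in turn.

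Now $Y_j$ takes an upper value $b_j$ with probability $p_j$, and otherwise a lower value $a_j\le b_j$. Note that $p_jb_j\le1$. Let $a=\max_ja_j\in[0,1]$. The maximum is always at least $a$, so variables with $b_j<a$ can be discarded. Number the remaining $n\le m$ variables so that $a\le b_1\le\dots\le b_n$, and choose $r$ with $a_r=a$.

Let $E_j$ be the expectation of $\Phi$ at the maximum of $a$ and the upper values drawn by the first $j$ variables. The objective is $E_n$, and

$$E_0=\Phi(a),\qquad E_j=(1-p_j)E_{j-1}+p_j\Phi(b_j).$$

*Before index $r$.* We claim that $E_j\le\ell_{j+1}(a)$ for $0\le j<r$. This is clear for $j=0$. For $1\le j<r$, put

$$\beta_j=(1-a)\alpha_j+a\alpha_{j+1}=\ell_{j+1}(a)-\ell_j(a)\ge0.$$

Averaging two of the lines gives

$$\Phi(b_j)\le(1-a)\ell_j(b_j)+a\,\ell_{j+1}(b_j)=\ell_j(a)+\beta_jb_j.$$

By induction, $E_j\le\ell_j(a)+\beta_jp_jb_j\le\ell_{j+1}(a)$.

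*At index $r$.* Since $a$ is the lower value of $Y_r$,

$$E_r\le(1-p_r)\ell_r(a)+p_r\ell_r(b_r)=\ell_r(\mathbb EY_r)\le v_r.$$

*After index $r$.* If $E_{j-1}\le v_{j-1}$, then

$$E_j\le(1-p_j)v_{j-1}+p_j\ell_j(b_j)=v_{j-1}+\alpha_jp_jb_j\le v_j.$$

Hence $E_n\le v_n\le v_m$. □

### 3.2 THE RACE REWARD

We now choose the lines so that they cross at the thresholds of Theorem 1. Define, backwards from $j=m$,

$$\alpha_m=\frac1{c_m(c_m-1)},\quad \alpha_j=\frac{c_j}{c_j-1}\,\alpha_{j+1},\quad v_m=1-\frac1{c_m},\quad v_{j-1}=v_j-\alpha_j. \tag{3}$$

Let $\ell_j$ and $\Phi$ be as in Lemma 2. The *race reward* is the convex function

$$\psi_k(u)=\max\Big\{0,\ \max_{1\le j\le m}\frac{u-v_{j-1}}{\alpha_j}\Big\}.$$

It does not depend on the MDP. For instance,

$$\psi_2(u)=2u,\qquad \psi_3(u)=\max\Big\{0,\ \tfrac{5+\sqrt5}2\,u-1,\ (5+\sqrt5)\,u-4\Big\}.$$

**Lemma 3.** *We have $v_0\ge0$, $\ \psi_k(1)=c_m$, $\ \int_0^1\psi_k=1$, and $u\le\Phi(\psi_k(u))$ for all $u\in[0,1]$.*

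*Proof.* The slopes $\alpha_j$ are positive and decreasing. By (3),

$$\ell_j(c_j)=v_j+\alpha_j(c_j-1)=\ell_{j+1}(c_j)\quad\text{for }j<m.$$

Thus $\Phi=\ell_j$ on $[c_{j-1},c_j]$. Also $\Phi(c_m)=v_m+\alpha_m(c_m-1)=1$.

We show by induction that $\sum_{i\le j}\alpha_ic_i=\alpha_jc_j(c_j-1)$. For $j=1$, this holds because $c_1=2$. The induction step follows from (3) and (2):

$$\alpha_jc_j(c_j-1)+\alpha_{j+1}c_{j+1}=\alpha_{j+1}(c_j^2+c_{j+1})=\alpha_{j+1}c_{j+1}(c_{j+1}-1).$$

In particular $\sum_{j\le m}\alpha_jc_j=1$. It follows that

$$v_0=\Phi(0)=1-\sum_j\alpha_j(c_j-c_{j-1})=\sum_j\alpha_jc_{j-1}\ge0.$$

The function $\psi_k$ vanishes on $[0,v_0]$ and is the inverse of $\Phi$ on $[v_0,1]$. This gives $\psi_k(1)=c_m$ and $u\le\Phi(\psi_k(u))$. Finally, substituting $u=\Phi(y)$,

$$\int_0^1\psi_k=\int_0^{c_m}y\,\Phi'(y)\,dy=\sum_j\alpha_j\frac{c_j^2-c_{j-1}^2}2=\sum_j\alpha_jc_j=1.\qquad\square$$

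**Theorem 2.** *Let $L$ be the loss for the race reward $\psi_k$. In every MDP, every policy satisfies*

$$g_k(\mathbf p)\ge\frac1{c_{k-1}}-L(\mathbf p).$$

*Consequently,*

$$\min_{\mathcal M}\operatorname{val}_k(\mathcal M)=\frac1{c_{k-1}}.$$

*Given an MDP with rational transition probabilities, a policy with guarantee at least $1/c_{k-1}-\epsilon$ can be computed in time polynomial in its size, $k$ and $\log(1/\epsilon)$.*

*Proof.* Fix the rivals' policies $\mathbf q_1,\dots,\mathbf q_m$, and let $X_1,\dots,X_m$ be their scores. Put $\lambda=1+L(\mathbf p)\ge1$ and

$$Y_j=\psi_k(F_{\mathbf p}(X_j))/\lambda.$$

These variables are independent, bounded and nonnegative. Since $\int_0^1\psi_k=1$, we have $\mathbb EY_j=U(\mathbf q_j,\mathbf p)/\lambda\le1$. The lines $\ell_j$ have nonnegative intercepts, so $\Phi(\lambda y)\le\lambda\Phi(y)$. By Lemmas 3 and 2, the probability that $\mathbf p$ loses is

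$$\mathbb E\max_jF_{\mathbf p}(X_j)\le\mathbb E\,\Phi\big(\lambda\max_jY_j\big)\le\lambda v_m\le1-\frac1{c_m}+L(\mathbf p).$$

Lemma 1 supplies a policy with $L(\mathbf p)=0$, and Theorem 1 gives the matching upper bound.

For the last claim, recall that the state-action occupancy measures form a polytope with polynomially many constraints, and that $\mathbf p$ is linear in them. The loss is convex, with a polynomially bounded Lipschitz constant. It can be evaluated to any precision by backward induction with reward $R_{\mathbf p}$. The ellipsoid method [Grötschel *et al.*, 1988] therefore minimizes it to accuracy $\epsilon$ in the stated time. □

**Corollary 1.** *We have $c_{k-1}=k+\frac12\ln k+O(1)$, and $1/c_{k-1}>0.9/k$ for all $k\ge2$. In particular, a policy with zero loss guarantees more than 90% of the value of the given race.*

*Proof.* By (1),

$$c_j-c_{j-1}=1+\frac1{c_{j-1}+\sqrt{1+c_{j-1}^2}}.$$

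Hence $c_j\ge j+1$ for $j\ge1$, and the increment is at most $1+1/(2j)$ for $j\ge2$. Summing gives $c_{k-1}\le k+\frac12\ln(k-1)$. In turn, the increment is at least $1+1/(2j+\ln j+1)$, which proves the asymptotic formula.

For $k\ge10$ we have $\frac12\ln(k-1)<k/9$, so $k/c_{k-1}>0.9$. The smaller cases appear in Table 1. Finally, $\operatorname{val}_k(\mathcal M)\le1/k$. □

Curiously, $c_j/2$ is the sequence used in the accelerated gradient method of Nesterov [1983].

### 3.3 LEARNING WITHOUT A MODEL

By Theorem 2, an agent can prepare for every field of rivals without meeting any. She only has to make $L$ small, and convexity reduces this to having low regret against her own rank rewards.

Algorithm 1 does so without estimating $\mathcal P$. As in SSB Q-learning, its rewards come from an empirical final state distribution. The policy update uses exponential weights at each state [Even-Dar *et al.*, 2009], with optimistic on-policy evaluation [Liu *et al.*, 2023].

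---

**Algorithm 1: Rank Self-Play**

**Data:** rank reward $\psi$ with values in $[0,1]$; parameters $T,N,\eta,\iota$.

Let $\pi_1$ be the uniform policy. For $t=1,\dots,T$:

1. Run $\pi_t$ for $N$ episodes. Let $\hat{\mathbf p}_t$ be the empirical final state distribution, and set $V_t=R_{\hat{\mathbf p}_t}$ on $\mathcal F$.
2. For $h=H-1,\dots,0$, run $\pi_t$ for $N$ new episodes, and update layer $h$:
   - Let $n(s,a)$ count the visits to $(s,a)$, and let $\bar V(s,a)$ be the average of $V_t$ over the observed successors.
   - Set $Q_t(s,a)=\min\{1,\ \bar V(s,a)+\sqrt{\iota/n(s,a)}\}$, or $1$ if $n(s,a)=0$.
   - Set $V_t(s)=\sum_a\pi_t(a|s)Q_t(s,a)$.
3. Set $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\eta Q_t(s,a))$.

**Return** the uniform mixture of $\pi_1,\dots,\pi_T$.

---

**Theorem 3.** *Let $\psi$ be a convex, $\Lambda$-Lipschitz rank reward with values in $[0,1]$. Set $\eta=T^{-1/2}$, $\iota=\ln(5ZT/\delta)$ and $N=\lceil8(Z+\Lambda^2)\iota T\rceil$. With probability at least $1-\delta$, the output $\bar{\mathbf p}$ of Algorithm 1 satisfies*

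$$L(\bar{\mathbf p})\le\frac{H(\ln A+3)}{\sqrt T}.$$

*With $\psi=\psi_k/c_m$, it achieves $g_k(\bar{\mathbf p})\ge1/c_{k-1}-\epsilon$ using $\tilde O\big(k^4H^5(Z+k^2)/\epsilon^4\big)$ episodes.*

*Proof.* Let $\mathbf p_t$ and $\rho_t$ be the final state distribution and the occupancy measure of $\pi_t$. With probability at least $1-\delta$, the following hold for all $t,s,a$:

- $\|F_{\hat{\mathbf p}_t}-F_{\mathbf p_t}\|_\infty\le\sqrt{\iota/N}$;
- $|\bar V(s,a)-\mathcal PV_t(s,a)|\le\sqrt{\iota/n(s,a)}$ whenever $n(s,a)>0$;
- $n(s,a)\ge N\rho_t(s,a)/2$ whenever $N\rho_t(s,a)\ge8\iota$.

Indeed, the Dvoretzky–Kiefer–Wolfowitz, Hoeffding and Chernoff inequalities bound the individual failure probabilities by $2e^{-2\iota}$, $2e^{-2\iota}$ and $e^{-\iota}$. Hoeffding's inequality applies conditionally on the visit count, because $V_t$ on the next layer was fixed before the batch was drawn. The total failure probability is at most $5ZTe^{-\iota}=\delta$.

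Assume these events, and put $\Delta_t=Q_t-\mathcal PV_t$. Then

$$0\le\Delta_t(s,a)\le\sqrt{\frac{8\iota}{N\rho_t(s,a)}}.$$

When $N\rho_t(s,a)<8\iota$, the upper bound holds because $\Delta_t\le1$. Since $\sum_{s,a}\rho_t(s,a)=H$, the Cauchy–Schwarz inequality gives

$$\sum_{s,a}\rho_t(s,a)\Delta_t(s,a)\le\sqrt{8\iota ZH/N}\le\eta\sqrt H.$$

Let $\pi$ be any Markovian policy, with occupancy measure $\rho$ and final state distribution $\mathbf q$. Write $G_t(s)=\sum_a(\pi(a|s)-\pi_t(a|s))Q_t(s,a)$ for nonfinal $s$. Telescoping $V_t$ along an episode of $\pi$ yields

$$\sum_fq(f)V_t(f)-V_t(s_0)=\sum_s\rho(s)G_t(s)-\sum_{s,a}\rho(s,a)\Delta_t(s,a).$$

Subtract the same identity for $\pi=\pi_t$. On $\mathcal F$ we have $|V_t-R_{\mathbf p_t}|\le\Lambda\sqrt{\iota/N}\le\eta/2$. Using $U(\mathbf p_t,\mathbf p_t)=\bar\psi$, we obtain

$$U(\mathbf q,\mathbf p_t)-\bar\psi\le\sum_s\rho(s)G_t(s)+\eta\sqrt H+\eta.$$

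Exponential weights with gains in $[0,1]$ satisfy $\sum_tG_t(s)\le(\ln A)/\eta+\eta T/8$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Averaging over $t$ and using the convexity of $U(\mathbf q,\cdot)$ gives

$$U(\mathbf q,\bar{\mathbf p})-\bar\psi\le H(\ln A+3)\eta.$$

This holds for all $\mathbf q\in\mathcal D$ simultaneously, which proves the first claim.

For $\psi=\psi_k/c_m$, we have $\Lambda=1/(\alpha_mc_m)=c_m-1\le2k$. The loss for $\psi_k$ is $c_m$ times the loss for $\psi$. Take $T=\lceil(c_mH(\ln A+3)/\epsilon)^2\rceil$ and apply Theorem 2. The number of episodes is $T(H+1)N$. □

### 3.4 LIMITS OF TRACTABILITY

One might try to compute the exact value of a given race, or to use rank rewards that are not convex. We show that both are hard.

The two reductions use the same kind of MDP, with $H=2$. The initial state leads uniformly to one of $n$ decision states. In state $i$, action $z$ produces a score with distribution function $x+n\,h_{i,z}(x)$. The *perturbation* $h_{i,z}$ is continuous, affine on cells, and zero at $0$ and $1$. This defines a valid distribution whenever $|h_{i,z}'|\le1/n$. A policy that takes a random action $z_i$ in state $i$ has

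$$F_{\mathbf p}(x)=x+\sum_i\mathbb E\,h_{i,z_i}(x).$$

**Theorem 4.** *It is NP-hard to approximate $\operatorname{val}_3(\mathcal M)$ within an inverse polynomial additive error.*

*Proof.* Take a graph with $n\ge2$ vertices, edge set $E\neq\emptyset$ and maximum cut $C$. Use $d=4|E|$ cells, and give each edge $e$ its own block of four. Let $\theta_e$ interpolate the values $0,1,-2,1,0$ on this block and vanish elsewhere. Then $\int x\theta_e=0$, and $\kappa=\int\theta_e^2=8/(3d)$. Orient the edges arbitrarily, and for $z\in[-1,1]^n$ put

$$h_z=\sum_{e=(i,j)}(z_i-z_j)\theta_e.$$

We have $|h_z'|\le6d$. By convexity, $K=\max_z\int h_z^2$ is attained at a vertex $z^*$ of the cube, so $K=4\kappa C$.

Let $\sigma=1/(3nd^2)$. Give state $i$ two actions, with perturbations $\pm\sigma h_{\mathbf 1_i}$, where $\mathbf 1_i$ is the $i$th unit vector. The achievable distribution functions are exactly the functions $x+\sigma h_z$.

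Against rivals $y$ and $\tilde y$, the policy $z=0$ wins with probability

$$\tfrac13+\sigma^2\int h_yh_{\tilde y}\ge\tfrac13-\sigma^2K.$$

Against rivals $z^*$ and $-z^*$, any policy $z$ wins with probability

$$\int(x^2-\sigma^2h_{z^*}^2)(1+\sigma h_z')\,dx\le\tfrac13-\sigma^2K(1-6d\sigma),$$

since $\int x^2h_z'=-2\int xh_z=0$. As $6d\sigma C\le1/4$, the number $(\frac13-\operatorname{val}_3)/(4\kappa\sigma^2)$ lies in $[C-\frac14,\,C]$. An inverse polynomial approximation of the value therefore determines $C$. □

Now suppose that the $j$th finisher receives a prize $w_j$. Consider the rank reward

$$\psi_w(u)=\sum_{j=1}^kw_j\binom{k-1}{j-1}(1-u)^{j-1}u^{k-j}.$$

Then $U(\mathbf q,\mathbf p)$ is the expected prize of $\mathbf q$ against $k-1$ copies of $\mathbf p$. Thus $L(\mathbf p)\le\epsilon$ says that $\mathbf p$ is a symmetric $\epsilon$-Nash equilibrium.

**Theorem 5.** *Fix rational prizes $w_1\ge\dots\ge w_k$, not all equal. If $\psi_w$ is convex on $[0,1]$, a policy with $L\le\epsilon$ can be computed in time polynomial in the size of $\mathcal M$ and $\log(1/\epsilon)$. Otherwise the problem is PPAD-hard, even for $H=2$ and inverse polynomial $\epsilon$.*

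*Proof.* The convex case follows as in Theorem 2. Otherwise write $\psi=\psi_w$. Since $\psi'>0$ on $(0,1)$, there are an interval $I$ and a constant $\gamma>0$ such that $\psi'\ge\gamma$ and $\psi''\le-\gamma$ on $I$.

Rubinstein [2018] proves that, for some constant $\delta_0\in(0,1)$, finding a $\delta_0$-Nash equilibrium of a two-action polymatrix game of degree three is PPAD-hard. Such a game gives a matrix $M$ with zero diagonal and a vector $b$, both with bounded entries. The task is to find $\mu\in[0,1]^n$ with

$$(y-\mu_i)(M\mu+b)_i\le\delta_0\qquad\text{for all }i\text{ and }y\in\{0,1\}. \tag{4}$$

*Encoding the matrix.* For perturbations supported in $I$, define

$$\lambda(h)=\int\psi\,dh,\qquad \beta(h,\tilde h)=\int\psi'h\,d\tilde h.$$

Integration by parts gives $\lambda(h)=-\int\psi'h$ and $\beta(h,h)=-\frac12\int\psi''h^2\ge0$. A *hat* interpolates $0,1,0$ on two adjacent cells. If $e$ is a hat and $\tilde e$ is its shift to the right by one cell, then

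$$\lambda(e)\le-\frac\gamma d,\qquad \beta(e,e)\ge\frac\gamma{3d},\qquad \beta(e,\tilde e)-\beta(\tilde e,e)\ge\gamma.$$

The last difference is the average of $\psi'$ on the common cell.

Choose $d=O(n^2)$ so that $I$ contains $n^2+1$ disjoint blocks of three cells. Give each pair $i<j$ its own block, with hats $e,\tilde e$. On this block, set $h_i=e$ and $h_j=se+t\tilde e$, and let the other functions vanish. Choose $s,t$ to solve

$$\beta(se+t\tilde e,\,e)=M_{ij},\qquad \beta(e,\,se+t\tilde e)=M_{ji}.$$

This system has determinant at least $\gamma^2/(3d)$. Next, add to each $h_i$ a multiple of a hat on a private block, so that $\lambda(h_i)=0$. On one more block, let $h_0$ be the multiple of a hat with $\lambda(h_0)=1$.

All coefficients are rational and polynomially bounded. We have $\beta(h_j,h_i)=M_{ij}$ for distinct $i,j\ge1$. The numbers $D_i=\beta(h_i,h_i)$ lie in $[0,D]$ for a polynomially bounded $D\ge1$.

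*The MDP.* In state $i$, offer the actions $z\in\{0,1/J,\dots,1\}$, with perturbations

$$h_{i,z}=\sigma zh_i+\sigma^2\big(b_iz-\tfrac12D_iz^2\big)h_0.$$

These are valid for a small enough inverse polynomial $\sigma$. If a policy $\mathbf p$ has mean actions $\mu$, then $F_{\mathbf p}=x+\sigma\sum_i\mu_ih_i+\sigma^2C_{\mathbf p}h_0$. Since $D_i\ge0$, Jensen's inequality gives

$$C_{\mathbf p}\le\sum_i\big(b_i\mu_i-\tfrac12D_i\mu_i^2\big),$$

with equality for deterministic policies. Let $\mathbf q$ be deterministic, with actions $y_i$. Expanding $\psi(F_{\mathbf p})$ around $\psi(x)$ and using $\lambda(h_i)=0$, we get

$$\begin{aligned}
U(\mathbf q,\mathbf p)-\bar\psi&=\int\psi(F_{\mathbf p})\,d(F_{\mathbf q}-F_{\mathbf p})\\
&\ge\sigma^2\Big[C_{\mathbf q}-C_{\mathbf p}+\sum_{i,j}(y_i-\mu_i)\mu_j\beta(h_j,h_i)\Big]-\sigma^3\operatorname{poly}(n)\\
&\ge\sigma^2\sum_i\Big[(y_i-\mu_i)(M\mu+b)_i-\tfrac12D_i(y_i-\mu_i)^2\Big]-\sigma^3\operatorname{poly}(n).
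\end{aligned}$$

Suppose that $\mu$ violates (4) in some coordinate. Move that coordinate a fraction $\delta_0/D$ of the way to the violating endpoint. At the resulting point $y$, the last sum is at least $\delta_0^2/(2D)$. Rounding $y$ to the grid changes the sum by at most $\operatorname{poly}(n)/J$.

For polynomially large $J$ and $1/\sigma$, we conclude that $L(\mathbf p)>\epsilon$, where $\epsilon=\sigma^2\delta_0^2/(4D)$. Hence the mean actions of any policy with $L\le\epsilon$ solve (4). □

For example, with three drivers the prizes $(1,0,0)$ give $\psi_w=u^2$, which is tractable. The prizes $(1,1,0)$, under which only the last driver loses, give $2u-u^2$, which is PPAD-hard.

## 4 PROOF OF CONCEPT

The numbers below are rounded values of closed-form expressions, and no simulation is involved.

**The guarantee.** Table 1 lists the first constants. The largest relative shortfall from the equal share occurs with five drivers.

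Table 1: The Optimal Guarantee and Its Ratio to the Equal Share.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $1/c_{k-1}$ | .500 | .309 | .228 | .182 | .152 | .130 | .115 | .102 | .092 |
| $k/c_{k-1}$ | 1 | .927 | .912 | .909 | .911 | .913 | .916 | .920 | .923 |

**The three-speed race.** In Example 1 with $k=3$, play S, M and F with probabilities

$$\tfrac1{10}\big(56\sqrt5-120,\ \ 175-77\sqrt5,\ \ 21\sqrt5-45\big)\approx(0.522,\ 0.282,\ 0.196).$$

Against this mixture, all three actions have expected reward $1$ under $\psi_3$, so its loss is zero. Table 2 compares it with the policies of Examples 1 and 2. Each of those can be held to $2/7$. The mixture meets the bound of Theorem 2, with equality against (S, F).

Table 2: Winning Probability Against Each Pair of Rivals.

| Policy | SS | SM | SF | MM | MF | FF | Guarantee |
|---|---|---|---|---|---|---|---|
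| SSB-optimal (S) | .333 | .286 | .333 | .327 | .381 | .444 | .286 |
| Symmetric Nash (M) | .429 | .337 | .286 | .333 | .333 | .444 | .286 |
| Race reward | .360 | .309 | .309 | .330 | .347 | .423 | **.309** |

## 5 CONCLUSION

The guarantee of $1/2$ behind probabilistic dominance is the first term of a sequence. With $k$ drivers, the exact constant is $1/c_{k-1}$, which is close to an equal share for every $k$. One reward on ranks attains it in all MDPs, and an agent can learn the corresponding policy from comparisons between her own episodes.

We have not optimized the sample complexity in Theorem 3. The exact guarantee remains open for other prize structures, and for drivers who observe each other during the race.
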